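# A Necessary and Sufficient Small-Gain Condition for Networks of Discrete-Time Convergent Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Nurdin proved that a loop of two discrete-time convergent systems is uniformly input-to-output convergent (UIOC) if its loop gain is below the identity at every amplitude and the states obey an incremental bound. This paper determines exactly which gains guarantee UIOC, for time-invariant networks with finitely or infinitely many channels. The open loop is assumed to be uniformly output convergent with bounded solutions, and gain bounds are required only for periodic steady states. All well-posed networks of this kind with a given gain operator are UIOC on bounded input sets if and only if the iterates of the subadditive hull of that operator tend to zero. A mild bound on the reference states, which cannot be omitted, makes the conclusion uniform over all inputs. The condition involves small amplitudes only, and the resulting closed-loop gain is optimal over the class. For finite networks we also obtain an explicit spectral test for additive gains, and a converse for each individual network with uncertain links. The results are applied to echo state networks at the critical coupling strength.

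**Index Terms:** Convergent dynamics; Small-gain; Infinite networks; Subadditive operators; Reservoir computing.

## I. Introduction

A convergent system has one bounded steady state for each bounded input, and all its other responses approach that steady state [2], [3]. The property is used in output regulation and observer design, and it appears in reservoir computing as the echo state property [4]. Since large systems are assembled from components, it is important to know when convergence survives interconnection.

The standard tool is the nonlinear small-gain theorem for input-to-state stable (ISS) systems [5]; see [6] for a recent survey. Continuous-time versions for incrementally stable and convergent systems appear in [7], [8], and exponential incremental detectability of discrete-time networks is treated in [9]. The work closest to this paper is by Chen and Nurdin [1]. They consider two uniformly output convergent (UOC) subsystems with incremental output and state estimates, and prove that the loop is uniformly input-to-output convergent (UIOC) if the gains satisfy $\gamma_1\circ\gamma_2(s)<s$ for all $s>0$. For estimates in summation form they require an additional margin.

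ISS theory also covers finite networks [10] and infinite networks. The conditions for the latter include the monotone limit property [11] and the existence of a path of strict decay [12]. These constrain the gains at all amplitudes. For ISS such a constraint is natural, since gains that violate the small-gain condition can be realized by an unstable loop [6].

The situation for convergent systems is different. Their gains bound increments around every input, and a large increment can be cut into small ones. The gain operator can therefore be replaced by its subadditive hull. For well-posed time-invariant networks whose open loop is UOC with bounded solutions, we prove the following.

1. A small-amplitude condition on the hull is necessary and sufficient for all networks with a given gain operator to be UIOC on bounded input sets. The number of channels is arbitrary, and the best closed-loop gain for the class is identified (Theorem 4).
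2. A bound on reference states, implied by the state estimate of [1], gives UIOC uniformly over all inputs. Without it, uniformity can fail even for a cascade (Example 11).
3. For finitely many additive gains, the condition is an explicit spectral test (Corollaries 8 and 9). It can hold even when $\gamma_1\circ\gamma_2(s)=2s$ for all $s$ (Example 10).
4. For a fixed finite network satisfying the reference-state bound, the condition on its exact gain is equivalent to UIOC with a common gain under all nonexpansive links (Theorem 12).

Several ingredients have precedents. Subdividing increments is classical in metric fixed point theory [13], [14]. In particular, Matkowski [15] showed that on a complete metrically convex space, a scalar contraction inequality along a sequence of scales tending to zero suffices for a fixed point. Kawan [12] constructs decay paths from extremal fixed points, and [11], [12] analyze operators that are both subadditive and homogeneous. Homogeneity makes all amplitudes equivalent and is not assumed here. The splitting of time into windows follows trajectory-based small-gain proofs [5]. Theorem 12 is modeled on the necessity results for linear plants with structured uncertainty [16] and on their nonlinear, non-incremental relatives [17], [18].

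**Notation.** $I$ is a nonempty set, finite or infinite. The space $E=\ell^\infty(I)$ carries the supremum norm and the componentwise order. Its nonnegative cone is $E_+$, and $\mathbf 1$ is the vector of ones. Absolute values, infima and suprema in $E$ are componentwise.

For Euclidean spaces $Y_i=\mathbb R^{n_i}$ with $n_i\ge1$, $Y$ is the Banach space of families $y=(y_i)_{i\in I}$ with $\|y\|=\sup_i\|y_i\|<\infty$. We write $|y|=(\|y_i\|)_{i\in I}\in E_+$. For a sequence $z$, let $\|z\|_\infty=\sup_k\|z(k)\|$ and $\|z\|_{[k_0,k]}=\max_{k_0\le l\le k}\|z(l)\|$. For a bounded sequence in $Y$, let $|y|_\infty=\sup_k|y(k)|\in E_+$.

Products of normed spaces carry the maximum norm. $G^n$ is the $n$-th iterate of a map $G$, and $\operatorname{spr}$ is the spectral radius. The classes $\mathcal K$, $\mathcal K_\infty$ and $\mathcal{KL}$ are as in [1]. In particular, a $\mathcal{KL}$ function need only be nonincreasing, with limit zero, in its second argument.

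## II. Stability concepts

Consider a time-invariant system on normed spaces,
$$
x(k+1)=f(x(k),w(k)),\qquad y(k)=h(x(k),w(k)). \tag{1}
$$
No continuity of $f$ or $h$ is assumed. An *input* is always a bounded sequence on $\mathbb Z$. A *reference solution* is a solution $(x^*,y^*)$ that is defined and bounded on $\mathbb Z$. The notions of UOC and UIOC below are those of [1].

**Definition 1.** System (1) is *UOC* if every input has exactly one reference solution, and there is $\beta\in\mathcal{KL}$, independent of the input, such that every solution satisfies
$$
\|y^*(k)-y(k)\|\le\beta(\|x^*(k_0)-x(k_0)\|,k-k_0),\qquad k\ge k_0. \tag{2}
$$

For a UOC system, $x^*_w$ and $\mathcal F(w)$ denote the reference state and output for $w$. By uniqueness, $\mathcal F$ commutes with time shifts. It therefore maps $p$-periodic inputs to $p$-periodic outputs.

**Definition 2.** System (1) is *UIOC* with gain $\gamma\in\mathcal K$ if every input has exactly one reference solution, and there is $\beta\in\mathcal{KL}$ such that
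$$
\|y^*(k)-\bar y(k)\|\le\beta(\|x^*(k_0)-\bar x(k_0)\|,k-k_0)+\gamma(\|w-\bar w\|_{[k_0,k]}) \tag{3}
$$
for all inputs $w,\bar w$ and all $k\ge k_0$. Here $(x^*,y^*)$ is the reference solution for $w$, and $(\bar x,\bar y)$ is any solution for $\bar w$.

The system is *UIOC on bounded input sets* if, instead, for each $R>0$ estimate (3) holds for $\|w\|_\infty,\|\bar w\|_\infty\le R$, where $\beta$ may depend on $R$ but $\gamma$ may not.

Replacing the sum in (3) by a maximum, as in [1], changes $\beta$ and $\gamma$ by at most a factor of two.

## III. An exact UIOC small-gain theorem

A *network* is a system
$$
x(k+1)=f(x(k),v(k),u(k)),\qquad y(k)=h(x(k),v(k),u(k)), \tag{4}
$$
with $v(k),y(k)\in Y$ and with $u(k)$ in a normed space $U\ne\{0\}$. The *open loop* is (4) with input $w=(v,u)$. The *closed loop* is obtained by setting $v=y$, and has input $u$. The network is *well-posed* if $y=h(x,y,u)$ has exactly one solution $y$ for each $(x,u)$.

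Typically (4) is a list of subsystems, where subsystem $i$ has its own state, produces $y_i$, and reads some of the channels $v_j$. In [1], $I=\{1,2\}$ and subsystem $j$ reads $v_{3-j}$.

**Definition 3.** A *gain operator* is a monotone map $\Gamma:E_+\times\mathbb R_{\ge0}\to[0,\infty]^I$ such that $\sup_i\Gamma_i(t\mathbf 1,t)\to0$ as $t\downarrow0$.

The value $\infty$ is allowed, so nothing needs to be known about large increments. We use three assumptions on the open loop.

**(A1)** It is UOC, and each of its solutions is bounded forward in time.

**(A2)** For all periodic inputs $(v,u)$ and $(\bar v,\bar u)$,
$$
|\mathcal F(v,u)-\mathcal F(\bar v,\bar u)|_\infty\le\Gamma(|v-\bar v|_\infty,\|u-\bar u\|_\infty). \tag{5}
$$

**(A3)** There is $c<\infty$ such that $\|x^*_{(v,u)}-x^*_{(\bar v,u)}\|_\infty\le c$ for all $u$, whenever $\|v-\bar v\|_\infty\le1$ and $v,\bar v$ differ at only finitely many times.

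For finitely many subsystems, these assumptions can be checked one subsystem at a time. For infinitely many, they refer to the supremum norm and so include uniformity over the subsystems. Assumption (A3) is automatic when all reference states lie in one bounded set.

The *subadditive hull* of $\Gamma$ is defined for $z\in E_+\times\mathbb R_{\ge0}$ by
$$
\hat\Gamma_i(z)=\inf\Big\{\sum_{m=1}^n\Gamma_i(z^m):\ n\ge1,\ z^m\in E_+\times\mathbb R_{\ge0},\ \sum_{m=1}^n z^m\ge z\Big\}. \tag{6}
$$
It is the largest monotone subadditive map below $\Gamma$. It takes values in $E_+$, because $\hat\Gamma(z)\le n\Gamma(z/n)$ for every $n$. From $z\le z'+|z-z'|$ we get
$$
|\hat\Gamma(z)-\hat\Gamma(z')|\le\hat\Gamma(|z-z'|)\le\Gamma(|z-z'|), \tag{7}
$$
so $\hat\Gamma$ is uniformly continuous. We put
$$
G(s)=\hat\Gamma(s,0).
$$

As in [1], the closed loop *induces a well-posed input-output (I/O) map* if $y=\mathcal F(y,u)$ has exactly one bounded solution for every input $u$, and this solution depends causally on $u$.

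**Theorem 4.** *For a gain operator $\Gamma$, the following are equivalent.*

*(i) $\|G^n(\delta\mathbf 1)\|\to0$ as $n\to\infty$, for some $\delta>0$.*

*(ii) Every well-posed network satisfying (A1)–(A3) has a UIOC closed loop.*

*(iii) Every well-posed network satisfying (A1) and (A2) has a closed loop that is UIOC on bounded input sets.*

*If $I$ is finite, they are also equivalent to:*

*(iv) For some $\delta>0$, no $s\in E_+$ with $0<\|s\|\le\delta$ satisfies $s\le G(s)$.*

*Suppose that (i) holds. Then $s=\hat\Gamma(s,r)$ has exactly one solution $g(r)\in E_+$ for each $r\ge0$. The closed loops in (ii) and (iii) have forward bounded solutions, induce well-posed I/O maps, and satisfy*
$$
|y^*(k)-\bar y(k)|\le\beta_{cl}(\|x^*(k_0)-\bar x(k_0)\|,k-k_0)\,\mathbf 1+g(\|u-\bar u\|_{[k_0,k]}) \tag{8}
$$
*with $\beta_{cl}\in\mathcal{KL}$. In case (iii), $\beta_{cl}$ may depend on a bound for $u$ and $\bar u$. There is a well-posed network satisfying (A1)–(A3) for which no component of $g(r)$ in (8) can be decreased, at any $r$.*

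**Remark 5.** Theorem 4 contains [1, Theorem 5]. That result assumes two UOC subsystems for which the differences between a reference solution and any solution under any input satisfy
$$
\begin{aligned}
\|\Delta y_j(k)\|&\le\max\{\beta_j(\|\Delta x_j(k_0)\|,k-k_0),\ \gamma_j(\|\Delta v_{3-j}\|_{[k_0,k]}),\ \gamma_j^u(\|\Delta u_j\|_{[k_0,k]})\},\\
\|\Delta x_j(k)\|&\le\max\{\sigma_j(\|\Delta x_j(k_0)\|),\ \sigma_j^y(\|\Delta v_{3-j}\|_{[k_0,k-1]}),\ \sigma_j^u(\|\Delta u_j\|_{[k_0,k-1]})\},
\end{aligned}
$$
with $\beta_j\in\mathcal{KL}$ and the other functions in $\mathcal K$. Letting $k_0\to-\infty$ in the first estimate gives (A2) with $\Gamma_j(s,r)=\max\{\gamma_j(s_{3-j}),\gamma_j^u(r)\}$. The second gives the boundedness in (A1), and then (A3) by Lemma 6(a) below. Finally, $s\le G(s)$ implies $s_1\le\gamma_1\circ\gamma_2(s_1)$ and $s_2\le\gamma_2(s_1)$. Hence the small-gain condition of [1] implies (iv).

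The proof rests on two lemmas, proved in Appendices A and B. The first upgrades the assumptions on the open loop. Its part (b) is a form of the input forgetting property of [4] that needs neither compactness nor continuity. From now on, $\beta$ is the function in (2) for the open loop.

**Lemma 6.** *Suppose that (A1) holds.*

*(a) If two inputs agree before time $k$, their reference states agree up to and including time $k$. In particular, $\mathcal F$ is causal.*

*(b) For every $R>0$ there is $C_R<\infty$ such that, for all $k\in\mathbb Z$ and $n\ge0$,*
$$
\|\mathcal F(w)(k)-\mathcal F(\bar w)(k)\|\le4\beta(C_R,n)
$$
*whenever $\|w\|_\infty,\|\bar w\|_\infty\le R$ and $w=\bar w$ on $[k-n,k]$.*

*(c) If (A2) also holds, then (5) holds for all inputs, with $\hat\Gamma$ in place of $\Gamma$.*

The second lemma passes from small amplitudes to all amplitudes.

**Lemma 7.** *Condition (i) is equivalent to each of the following, and to (iv) if $I$ is finite.*

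*(a) For some $\delta>0$,*
$$
m_\delta(\epsilon):=\sup\{\|s\|:\ 0\le s\le\delta\mathbf 1,\ s\le G(s)+\epsilon\mathbf 1\}\to0\quad\text{as }\epsilon\downarrow0.
$$

*(b) For every $\delta>0$ there are $s\in E_+$ and $\epsilon>0$ with $\|s\|\le\delta$ and $G(s)+\epsilon\mathbf 1\le s$.*

*(c) $\|G^n(s)\|\to0$ for every $s\in E_+$. Moreover, there is a nondecreasing map $a:\mathbb R_{\ge0}\to E_+$ with $a(0)=0$, such that $\alpha(\epsilon):=\|a(\epsilon)\|$ is continuous and $G(a(\epsilon))+\epsilon\mathbf 1\le a(\epsilon)$ for all $\epsilon\ge0$.*

Since $G\le\Gamma(\cdot,0)$, it suffices to verify (a) or (b) for $\Gamma(\cdot,0)$, without computing the hull. In particular, the monotone bounded invertibility property, which is used in [11] to obtain uniform global stability, implies (a). The existence of a path of strict decay [12] implies (b).

Under (c), induction and subadditivity give, for vectors in $E_+$,
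$$
s^{m+1}\le G(s^m)+\epsilon\mathbf 1\ \text{ for all }m\ge0\quad\Longrightarrow\quad s^n\le G^n(s^0)+a(\epsilon). \tag{9}
$$
Applying this to a constant sequence and letting $n\to\infty$ gives
$$
s\le G(s)+\epsilon\mathbf 1\quad\Longrightarrow\quad s\le a(\epsilon). \tag{10}
$$

**Proof of Theorem 4.** Lemma 7 covers (iv). In Steps 1–4 we assume (i) and consider a well-posed network satisfying (A1) and (A2).

*Step 1: A fixed point principle.* Let $M$ be either $E_+$ with $d(v,\bar v)=|v-\bar v|$, or the space of bounded sequences in $Y$ with $d(v,\bar v)=|v-\bar v|_\infty$. In both cases $d$ satisfies the triangle inequality componentwise, and $M$ is complete in the metric $\|d\|$. Suppose that $\Phi:M\to M$ satisfies
$$
d(\Phi v,\Phi\bar v)\le G(d(v,\bar v)).
$$
We claim that $\Phi$ has exactly one fixed point and that all its orbits converge to it.

Fix $v$, and put $\epsilon=\|d(\Phi v,v)\|$ and $s^n=d(\Phi^nv,v)$. Then $s^0=0$ and $s^{n+1}\le G(s^n)+\epsilon\mathbf 1$, so $s^n\le a(\epsilon)$ by (9). Hence
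$$
d(\Phi^{m+n}v,\Phi^mv)\le G^m(a(\epsilon)),
$$
and the orbit is Cauchy. Its limit is a fixed point because $\Phi$ is continuous. Uniqueness follows from (10) with $\epsilon=0$.

By (7), the claim applies to $\Phi=\hat\Gamma(\cdot,r)$, which defines $g(r)$. This map is monotone, so iterating it shows that $s\le\hat\Gamma(s,r)$ implies $s\le g(r)$. In particular, $g$ is nondecreasing. Also $g(r)\le G(g(r))+\hat\Gamma(0,r)$, so (10) gives
$$
\|g(r)\|\le\gamma(r):=r+\alpha(\|\hat\Gamma(0,r)\|).
$$
The function $\gamma$ belongs to $\mathcal K$ and depends only on $\Gamma$.

*Step 2: The reference solution.* By Lemma 6(c), Step 1 applies to $\Phi=\mathcal F(\cdot,u)$. Denote the fixed point by $y_u^*$. The open-loop reference solution for $(y_u^*,u)$ is a closed-loop reference solution. Conversely, a closed-loop reference solution $(x,y)$ is the open-loop reference solution for $(y,u)$, so $y=y_u^*$. Thus the closed loop has exactly one reference solution.

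By Lemma 6(a), each iterate $\Phi^n(0)$ depends causally on $u$. Hence so does $y_u^*$, and the I/O map is well-posed. By Lemma 6(a) again, the closed-loop reference state at time $k$ depends only on the values of $u$ before time $k$.

The vector $s=|y_u^*-y_{\bar u}^*|_\infty$ satisfies $s\le\hat\Gamma(s,\|u-\bar u\|_\infty)$. Therefore
$$
|y_u^*-y_{\bar u}^*|_\infty\le g(\|u-\bar u\|_\infty). \tag{11}
$$

*Step 3: Convergence for a fixed input.* If (A3) holds, we allow all inputs $u$. Otherwise we fix $R$ and allow those with $\|u\|_\infty\le R$. Let $(x^*,y^*)$ be the closed-loop reference solution for $u$. Let $(x,y)$ be a closed-loop solution for $u$ with $\|x(k_0)-x^*(k_0)\|\le\rho$.

Fix $k_1\ge k_0$. Define the bounded sequence $v$ by $v=y$ on $[k_0,k_1]$ and $v=y^*$ elsewhere. On $[k_0,k_1]$, the pair $(x,y)$ solves the open loop with input $(v,u)$. By Lemma 6(a), $x^*_{(v,u)}(k_0)=x^*(k_0)$. Hence (2) gives
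$$
\|v(k)-\mathcal F(v,u)(k)\|\le\beta(\rho,k-k_0),\qquad k_0\le k\le k_1. \tag{12}
$$
Put $s^0=|v-y^*|_\infty$. Since $y^*=\mathcal F(y^*,u)$, Lemma 6(c) and (12) give $s^0\le G(s^0)+\beta(\rho,0)\mathbf 1$. By (10),
$$
s^0\le a(\beta(\rho,0)),\qquad\text{so}\qquad\|s^0\|\le b:=\alpha(\beta(\rho,0)). \tag{13}
$$

Now fix an integer $T\ge1$. For $m\ge0$, let $v^m$ equal $y^*$ before time $k_0+mT$ and equal $v$ from then on. Put $s^m=|v^m-y^*|_\infty$. We claim that there is $\kappa\ge\rho$, independent of $u,k_0,k_1,m,T$ and of the solution, such that
$$
\|\mathcal F(v,u)(k)-\mathcal F(v^m,u)(k)\|\le4\beta(\kappa,T),\qquad k\ge k_0+(m+1)T.
$$
For such $k$, the two inputs agree from time $k-T$ on. There are two cases.

- Suppose (A3) holds. The sequences $v$ and $v^m$ differ at finitely many times, by at most $b$. Cutting the segment between them into $\lfloor b\rfloor+1$ equal pieces shows that their reference states differ by at most $c(b+1)$. Apply (2) with initial time $k-T$, and take $\kappa=\max\{\rho,c(b+1)\}$.
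- Suppose $\|u\|_\infty\le R$. By (11) and (13), both open-loop inputs are bounded by $R'=R+\|y_0^*\|_\infty+\|g(R)\|+b$, where $y_0^*$ belongs to the zero input. Apply Lemma 6(b), and take $\kappa=\max\{\rho,C_{R'}\}$.

For $k_0+(m+1)T\le k\le k_1$, we combine (12), the claim, and Lemma 6(c) applied to $v^m$ and $y^*$. This gives
$$
|v(k)-y^*(k)|\le G(s^m)+5\beta(\kappa,T)\mathbf 1.
$$
The left side vanishes for $k>k_1$. Thus $s^{m+1}\le G(s^m)+5\beta(\kappa,T)\mathbf 1$. Since $k_1$ is arbitrary, (9) and (13) yield
$$
|y(k)-y^*(k)|\le G^n\big(a(\beta(\rho,0))\big)+a\big(5\beta(\kappa,T)\big),\qquad k-k_0\ge nT. \tag{14}
$$

Let $\psi(\rho,t)$ be the supremum of $\|y(k)-y^*(k)\|$ over all allowed inputs, all solutions with initial error at most $\rho$, and all $k-k_0\ge t$. It is nondecreasing in $\rho$ and nonincreasing in $t$. By (13), $\psi(\rho,t)\le\alpha(\beta(\rho,0))$. By (14) with $n=T=\lfloor\sqrt t\rfloor$, $\psi(\rho,t)\to0$ as $t\to\infty$. Consequently,
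$$
\beta_{cl}(\rho,t)=\rho e^{-t}+\int_1^2\psi(\lambda\rho,t)\,d\lambda
$$
is a $\mathcal{KL}$ function that dominates $\psi$. Its continuity for $\rho>0$ follows by writing the integral as $\rho^{-1}\int_\rho^{2\rho}\psi(\sigma,t)\,d\sigma$.

Finally, $y$ is bounded by (13). So $x$ is an open-loop solution for a bounded input, and it is bounded by (A1).

*Step 4: Two inputs.* Given allowed inputs $u,\bar u$ and $k\ge k_0$, let $\tilde u=\bar u$ on $[k_0,k]$ and $\tilde u=u$ elsewhere. This input is also allowed. By Step 2, its closed-loop reference state at time $k_0$ is $x^*(k_0)$. Step 3 therefore gives
$$
\|\bar y(k)-y^*_{\tilde u}(k)\|\le\beta_{cl}(\|\bar x(k_0)-x^*(k_0)\|,k-k_0).
$$
By (11), $|y^*_{\tilde u}-y_u^*|_\infty\le g(\|u-\bar u\|_{[k_0,k]})$. Adding the two bounds proves (8). Since $\|g\|\le\gamma$, statements (ii) and (iii) follow.

*Step 5: Necessity and optimality.* Let $\Gamma$ be any gain operator. Choose unit vectors $e_i\in Y_i$, and consider the network of scalar subsystems
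$$
x_i(k+1)=\hat\Gamma_i(|v(k)|,\|u(k)\|),\qquad y_i(k)=x_i(k)e_i, \tag{15}
$$
with state space $E$. It is well-posed. After one step its state is determined by the input and is bounded, so (A1) holds with $\beta(\rho,t)=2^{-t}\rho$. Inequality (7) gives (A2), and (A3) with $c=\|G(\mathbf 1)\|$.

For $u=0$, zero is a closed-loop reference solution, and the solution starting from $\mathbf 1$ is $G^n(\mathbf 1)$. Hence each of (ii) and (iii) implies (i).

If (i) holds and $\bar u$ is constant with norm $r$, then $\bar x\equiv g(r)$ is a closed-loop solution. Comparing it with the zero solution for $u=0$ and letting $k\to\infty$ shows that no component of $g(r)$ in (8) can be decreased. ∎

For finite networks with additive gains, the condition can be read off directly. Let
$$
\Gamma_i(s,0)=\sum_j\gamma_{ij}(s_j),\qquad\gamma_{ij}\in\mathcal K\cup\{0\},\qquad\ell_{ij}=\liminf_{t\downarrow0}\frac{\gamma_{ij}(t)}t\in[0,\infty].
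$$
Draw an edge $j\to i$ when $\ell_{ij}>0$. Call it *strict* if $\gamma_{ij}(t)<\ell_{ij}t$ along some sequence $t\downarrow0$. For $K\subset I$, put $L_K=(\ell_{ij})_{i,j\in K}$.

**Corollary 8.** *Let $I$ be finite and let $\Gamma$ be a gain operator of this form. The statements of Theorem 4 hold if and only if, for each strongly connected component $K$ of the graph, $L_K$ has finite entries and one of the following holds:*

- *$\operatorname{spr}(L_K)<1$;*
- *$\operatorname{spr}(L_K)=1$ and $K$ contains a strict edge.*

The proof is in Appendix C. For two subsystems, put $\ell_j=\liminf_{t\downarrow0}\gamma_j(t)/t$ and use the convention $0\cdot\infty=0$.

**Corollary 9.** *Let $\Gamma_j(s,r)=\gamma_j(s_{3-j})+\gamma_j^u(r)$ with $\gamma_j,\gamma_j^u\in\mathcal K$, $j=1,2$. Every well-posed loop of two subsystems satisfying (A1)–(A3) is UIOC if and only if one of the following holds:*

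- *$\ell_1\ell_2<1$;*
- *$\ell_1\ell_2=1$ and, for at least one $j$, $\gamma_j(t)<\ell_jt$ along some sequence $t\downarrow0$.*

*The same is true with a maximum in place of the sum in $\Gamma_j$.*

**Proof.** In both forms, $\Gamma_j(s,0)=\gamma_j(s_{3-j})$. If some $\ell_j$ is zero, the components are singletons with $L_K=0$. Otherwise there is one component, with spectral radius $\sqrt{\ell_1\ell_2}$ when its entries are finite. Apply Corollary 8, noting that (15) is a loop of two subsystems. ∎

In particular, the additional margin required for the summation form in [1, Corollary 10] is unnecessary.

**Example 10.** Let $\gamma_1(s)=s\exp(\sin(\tfrac12\ln s))$ with $\gamma_1(0)=0$. Its derivative is positive and $s/e\le\gamma_1(s)\le es$, so $\gamma_1\in\mathcal K_\infty$. Let $\gamma_2(s)=\gamma_1^{-1}(2s)$. Then $\gamma_1\circ\gamma_2(s)=2s$, and the condition of [1] fails at every amplitude.

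However, $\ell_1=1/e$ and $\ell_2=2/e$, so $\ell_1\ell_2<1$. Every well-posed loop satisfying (A1)–(A3) with these gains is UIOC. By contrast, the systems $x_j(k+1)=\gamma_j(|v_{3-j}(k)|)$, $y_j=x_j$, have the same functions as ISS gains, and their loop is unstable.

The next example shows that (A3) cannot be deleted from statement (ii).

**Example 11.** Let $\operatorname{sat}$ denote projection onto $[-1,1]$, and consider the scalar equations
$$
\begin{aligned}
\theta(k+1)&=\tfrac12\theta(k)+|u(k)|,\\
\xi(k+1)&=\tfrac12\xi(k)+|u(k)|\operatorname{sat}(v_2(k)),&y_1&=\operatorname{sat}\big(\xi/(1+|\theta|)\big),\\
\zeta(k+1)&=0,&y_2&=\zeta.
\end{aligned}
$$
The state equation is a stable linear system with bounded forcing, and $|\Delta y_1|\le|\Delta\xi|+|\Delta\theta|$. Hence (A1) holds.

Changing $v_2$ by at most $s_2$ leaves $\theta^*\ge0$ unchanged and changes $\xi^*(k)$ by at most $s_2\theta^*(k)$. Changing $u$ by at most $r$ changes each of $\theta^*$ and $\xi^*$ by at most $2r$. Thus (A2) holds with $\Gamma(s,r)=(s_2+4r,0)$. Since $G^2=0$, condition (i) holds.

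Let $u(0)=2^n$ and $u(k)=0$ otherwise. The closed-loop reference output is zero, and the reference state at time $0$ is zero. The solution with $(\theta,\xi,\zeta)(0)=(0,0,1)$ has $\theta(n+1)=\xi(n+1)=1$, so $y_1(n+1)=1/2$. As $n$ is arbitrary, the closed loop admits no $\mathcal{KL}$ bound that is independent of the input.

## IV. Applications

### A. Robust convergence of a given network

Theorem 4 is exact for the class of all networks with a given gain operator. We now show that its condition is also exact for a single finite network whose channels are uncertain.

Let $I$ be finite, and let (4) satisfy (A1)–(A3) for some gain operator. Its *exact gain* is
$$
\Omega(s,r)=\sup\big\{|\mathcal F(v,u)-\mathcal F(\bar v,\bar u)|_\infty:\ |v-\bar v|_\infty\le s,\ \|u-\bar u\|_\infty\le r\big\}.
$$
By Lemma 6(c), $\Omega$ is a gain operator. Applying the same lemma with $\Gamma=\Omega$ shows that $\Omega=\hat\Omega$.

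A *nonexpansive link* in channel $i$ is a finite-dimensional time-invariant system with internal input $y_i$, its own external input $q_i$, and output $v_i\in Y_i$, that satisfies (A1)–(A3) with the gain $(s,r)\mapsto s+r$. Constant delays are examples. The *linked loop* replaces each connection $v_i=y_i$ by such a link. Its input is $(u,(q_i)_{i\in I})$ and its output is $(y,v)$.

**Theorem 12.** *Let $I$ be finite and let (4) satisfy (A1)–(A3). The following are equivalent.*

*(a) No nonzero $s\in E_+$ satisfies $s\le\Omega(s,0)$.*

*(b) There is $\gamma\in\mathcal K$ such that every well-posed linked loop is UIOC with gain $\gamma$.*

**Proof.** Assume (a). The network together with its links is a network with $2|I|$ channels. It satisfies (A1)–(A3) with the gain operator
$$
((s,t),r)\mapsto(\Omega(t,r),\ s+r\mathbf 1),
$$
where $s$ refers to the $y$-channels and $t$ to the $v$-channels. The inequality $(s,t)\le(\Omega(t,0),s)$ implies $s\le\Omega(s,0)$, hence $s=t=0$. So condition (iv) holds. Theorem 4 gives (b), because the resulting gain depends only on the gain operator.

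Conversely, assume (b) and let $s\in E_+$ satisfy $s\le\Omega(s,0)$. We show that $s=0$. Fix $\eta>0$.

*Periodic signals.* For each $i$, the definition of $\Omega$ and shift invariance give inputs $(v^i,u^i)$ and $(\bar v^i,u^i)$ with $|v^i-\bar v^i|_\infty\le s$, whose $i$-th reference outputs at time $0$ differ by at least $s_i-\eta$. Let $R$ bound all these inputs, and choose $n$ with $8\beta(C_R,n)\le\eta$.

Concatenate their restrictions to $[-n,0]$ over $i\in I$, and extend with period $p=(n+1)|I|$. This gives $p$-periodic inputs $(v,u)$ and $(\bar v,u)$ with $|v-\bar v|_\infty\le s$. By Lemma 6(b), their $p$-periodic reference outputs $y$ and $\bar y$ satisfy
$$
t:=|y-\bar y|_\infty\ge s-2\eta\mathbf 1.
$$

*The links.* Let $P_\tau$ be the Euclidean projection onto the closed ball of radius $\tau$ about the origin. The map $(\tau,z)\mapsto P_\tau(z)$ is 1-Lipschitz in each argument.

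In channel $i$, use a link with state $z\in\mathbb R^p$ in the maximum norm, internal input $\omega\in Y_i$, and external input $q=(q^0,q^1,q^2)\in Y_i^3$ with norm $3\max_l\|q^l\|$. Its dynamics are
$$
z_1(k+1)=\|\omega(k)-q^1(k)\|,\qquad z_{m+1}(k+1)=z_m(k)\quad(1\le m<p),
$$
and its output is $q^0(k)+P_{\|z(k)\|}(q^2(k))$.

This link satisfies (A1) with the $\mathcal{KL}$ function $(\rho,k)\mapsto2^{p-k}\rho$, and (A3) with $c=1$. Increments of size $\sigma$ in $\omega$ and $r$ in $q$ change the reference value of $\|z\|$ by at most $\sigma+r/3$, and the reference output by at most $\sigma+r$. The link is therefore nonexpansive. It has no feedthrough from $\omega$, so the linked loop is well-posed.

*Two reference solutions.* Consider the external inputs
$$
q_i=(v_i,\ y_i,\ \bar v_i-v_i),\qquad\bar q_i=\big(\bar v_i-P_{t_i}(\bar v_i-v_i),\ y_i,\ \bar v_i-v_i\big).
$$
With inputs $(y_i,q_i)$, the link has reference state $z=0$ and output $v_i$. With inputs $(\bar y_i,\bar q_i)$, periodicity gives $\|z(k)\|=t_i$ for all $k$, and the output is $\bar v_i$. Thus $(y,v)$ and $(\bar y,\bar v)$ are reference outputs of the linked loop.

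The first components of $q_i$ and $\bar q_i$ differ by at most $\max\{s_i-t_i,0\}\le2\eta$, and the other components agree. So the two closed-loop inputs differ by at most $6\eta$. Letting $k_0\to-\infty$ in (3) gives
$$
\|s\|-2\eta\le\|t\|\le\gamma(6\eta).
$$
Since $\gamma$ does not depend on the links, letting $\eta\downarrow0$ gives $s=0$. ∎

### B. Interconnected echo state networks at the critical coupling

Consider finitely many interconnected echo state networks,
$$
x_i(k+1)=\tanh\Big(\sum_jA_{ij}x_j(k)+B_iu(k)\Big),\qquad x_i(k)\in\mathbb R^{n_i}, \tag{16}
$$
with scalar input $u$ and output $y=x$. Let $L$ be the matrix with entries $L_{ij}=\sigma_{\max}(A_{ij})$.

**Corollary 13.** *If $I$ is finite and $\operatorname{spr}(L)\le1$, then (16) is UIOC.*

**Proof.** Open the loop by replacing each $x_j$ on the right side by $v_j$. After one step the state is determined by the input and lies in a fixed bounded set, so (A1) and (A3) hold.

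For real $a,b$, the identity $\tanh a-\tanh b=\sinh(a-b)/(\cosh a\cosh b)$ and the inequality $\cosh a\cosh b\ge\cosh^2((a-b)/2)$ give
$$
|\tanh a-\tanh b|\le2\tanh(|a-b|/2).
$$
Hence (A2) holds with
$$
\Gamma_i(s,r)=\varphi_i\big((Ls)_i+\|B_i\|r\big),\qquad\varphi_i(t)=\max_{d\in\mathbb R^{n_i},\ \|d\|\le t}\|2\tanh(d/2)\|.
$$
By compactness, $\varphi_i(t)<t$ for $t>0$.

Suppose that a nonzero $s\in E_+$ satisfies $s\le G(s)$. Then $(Ls)_i>s_i$ whenever $s_i>0$. So $Ls\ge\lambda s$ for some $\lambda>1$, which contradicts $\operatorname{spr}(L)\le1$. Thus (iv) holds. ∎

For two networks with $L_{11},L_{22}<1$, the condition reads $L_{12}L_{21}\le(1-L_{11})(1-L_{22})$, whereas [1] requires strict inequality. No weaker condition on $L$ alone is sufficient. Indeed, if $\operatorname{spr}(L)>1$, the origin is unstable for scalar neurons with $A_{ij}=L_{ij}$ and $u=0$. For the echo state property of a single network, related subcritical and critical conditions are given in [19] and [20].

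**Example 14.** Let $I$ be arbitrary, and let the neurons in (16) be scalar, with $\sup_i\sum_j|A_{ij}|\le1$ and $\sup_i|B_i|\le1$. As above, (A1)–(A3) hold with
$$
\Gamma(s,r)=2\tanh\big((\|s\|+r)/2\big)\mathbf 1.
$$
This operator is subadditive and satisfies (i). Hence (16) is UIOC, and (8) holds with $g(r)=\bar g(r)\mathbf 1$, where
$$
2\operatorname{artanh}(\bar g(r)/2)-\bar g(r)=r.
$$
The power series of $\operatorname{artanh}$ gives $\bar g(r)\le(12r)^{1/3}$, with asymptotic equality as $r\downarrow0$.

This gain does not depend on the size of the network. It is attained whenever $A$ is nonnegative with unit row sums and $B_i=1$, because the constant inputs $\pm r/2$ then have the reference states $\pm\tfrac12\bar g(r)\mathbf 1$.

## V. Conclusion

For well-posed time-invariant networks with a UOC open loop and bounded open-loop solutions, the gains that guarantee UIOC on bounded input sets are exactly those whose subadditive hull has iterates tending to zero. The hull also determines the best closed-loop gain for the class. A bound on the reference states is needed only to make the transient estimate independent of the input magnitude. For finite networks, the condition becomes a spectral test when the gains are additive. Applied to the exact gain of a finite network with that state bound, it characterizes UIOC with a common gain under nonexpansive links.

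## Appendix A

**Proof of Lemma 6.** (a) Let $w=\bar w$ before time $k$. Follow $x^*_w$ up to time $k$, and continue with the input $\bar w$. The result is a solution for $\bar w$ on $\mathbb Z$. Its state is bounded by (A1), and its output is bounded by (2). By uniqueness, it is the reference solution for $\bar w$.

(b) A *word* is a finite nonempty sequence of input values of norm at most $R$. For a word $\pi$, let $H(\pi)$ be the output at its last letter when the system starts from state $0$ at its first letter. If $\pi$ has at least $n+1$ letters, let $\pi_n$ consist of its last $n+1$ letters. Define
$$
\nu(n)=\sup_\pi\|H(\pi)-H(\pi_n)\|\in[0,\infty],
$$
where the supremum is over such words.

For each $n$, choose a sequence of words along which this supremum is approached. Only countably many words are chosen in total. Write all of them one after another from time $0$ on, and put zeros at negative times. This defines a single input $w^\circ$. Let $C_R=\|x^*_{w^\circ}\|_\infty$, which is finite.

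Suppose that a word $\pi$ chosen for $n$ ends at time $k$ in $w^\circ$. By time invariance, $H(\pi)$ and $H(\pi_n)$ are outputs at time $k$ of solutions for $w^\circ$ that start from state $0$ at least $n$ steps earlier. By (2), each is within $\beta(C_R,n)$ of $\mathcal F(w^\circ)(k)$. Hence $\nu(n)\le2\beta(C_R,n)$.

Now let $\|w\|_\infty\le R$. Since $x^*_w$ is bounded, (2) shows that $H(w(k-m),\dots,w(k))\to\mathcal F(w)(k)$ as $m\to\infty$. Therefore
$$
\|\mathcal F(w)(k)-H(w(k-n),\dots,w(k))\|\le2\beta(C_R,n).
$$
Applying this to both $w$ and $\bar w$ proves (b).

(c) Take any inputs $w=(v,u)$ and $\bar w=(\bar v,\bar u)$, and put $z=(|v-\bar v|_\infty,\|u-\bar u\|_\infty)$. Fix $k$, and extend the restrictions of $w$ and $\bar w$ to $[k-n,k]$ periodically. By (A2) and monotonicity, the reference outputs of these extensions differ by at most $\Gamma(z)$. By (b), their values at time $k$ tend to $\mathcal F(w)(k)$ and $\mathcal F(\bar w)(k)$ as $n\to\infty$. So (5) holds for all inputs.

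Next suppose that $z\le z^1+\dots+z^n$ with $z^m\in E_+\times\mathbb R_{\ge0}$. Regard $u$ as one more channel. For each channel $j$, put $\theta_j^m=z_j^m/\sum_lz_j^l$, or $\theta_j^m=1/n$ if the denominator is zero. Define inputs $w^0,\dots,w^n$ by
$$
w_j^m=w_j+(\theta_j^1+\dots+\theta_j^m)(\bar w_j-w_j).
$$
Then $w^0=w$, $w^n=\bar w$, and $\|w_j^m-w_j^{m-1}\|_\infty=\theta_j^mz_j\le z_j^m$. Applying (5) to consecutive inputs gives
$$
|\mathcal F(w)-\mathcal F(\bar w)|_\infty\le\sum_{m=1}^n\Gamma(z^m).
$$
Taking the infimum in each component proves (c). ∎

## Appendix B

We use Tarski's theorem [21]: a monotone map of a complete lattice into itself has a fixed point.

**Proof of Lemma 7.** The map $G$ and its iterates are monotone, subadditive and continuous, and they vanish at $0$.

*(i) implies (a).* Let $0\le s\le\delta\mathbf 1$ and $s\le G(s)+\epsilon\mathbf 1$. Then $G^m(s)\le G^{m+1}(s)+G^m(\epsilon\mathbf 1)$ for every $m$. Consequently,
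$$
s\le G^n(\delta\mathbf 1)+\sum_{m=0}^{n-1}G^m(\epsilon\mathbf 1).
$$
Thus $\limsup_{\epsilon\downarrow0}m_\delta(\epsilon)\le\|G^n(\delta\mathbf 1)\|$ for every $n$, and (a) follows.

*(a) implies (b).* The map $s\mapsto\min\{\delta\mathbf 1,G(s)+\epsilon\mathbf 1\}$ is monotone on the complete lattice $[0,\delta]^I$. It has a fixed point $s^\epsilon$, and $\|s^\epsilon\|\le m_\delta(\epsilon)\to0$. Once $\|s^\epsilon\|<\delta$, the minimum equals its second argument in every component. Then $G(s^\epsilon)+\epsilon\mathbf 1=s^\epsilon$.

*(b) implies (c).* For $\epsilon\ge0$, let
$$
D_\epsilon=\{s\in E_+:\ G(s)+\epsilon\mathbf 1\le s\}.
$$
These sets shrink as $\epsilon$ grows, and subadditivity gives $D_\epsilon+D_\eta\subset D_{\epsilon+\eta}$. By (b), $D_\epsilon$ is nonempty for some $\epsilon>0$, and hence for all $\epsilon$.

Put $a(\epsilon)=\inf D_\epsilon$. For each $s\in D_\epsilon$,
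$$
G(a(\epsilon))+\epsilon\mathbf 1\le G(s)+\epsilon\mathbf 1\le s.
$$
Taking the infimum over $s$ shows that $a(\epsilon)\in D_\epsilon$. It follows that $a$ is nondecreasing, with
$$
a(0)=0,\qquad a(\epsilon)\ge\epsilon\mathbf 1,\qquad a(\epsilon+\eta)\le a(\epsilon)+a(\eta).
$$
By (b), $\alpha(\epsilon)\to0$ as $\epsilon\downarrow0$. Together with monotonicity and subadditivity, this makes $\alpha$ continuous.

Fix $s\in E_+$, and let
$$
\epsilon_*=\inf\{\epsilon\ge0:\ G^n(s)\le a(\epsilon)\text{ for some }n\ge0\}.
$$
This number is finite, because $s\le a(\|s\|)$. Suppose that $\epsilon_*>0$, and choose $\eta\in(0,\epsilon_*)$ with $\alpha(2\eta)\le\epsilon_*$. For some $n$ we have $G^n(s)\le a(\epsilon_*+\eta)$. Then
$$
G^{n+1}(s)\le a(\epsilon_*+\eta)-\epsilon_*\mathbf 1\le a(\epsilon_*-\eta)+a(2\eta)-\epsilon_*\mathbf 1\le a(\epsilon_*-\eta),
$$
which contradicts the definition of $\epsilon_*$. So $\epsilon_*=0$.

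Since $G(a(\epsilon))\le a(\epsilon)$, an orbit that falls below $a(\epsilon)$ stays below it. Hence $\limsup_n\|G^n(s)\|\le\alpha(\epsilon)$ for every $\epsilon>0$, which proves (c).

*(c) implies (i).* Take $s=\mathbf 1$.

*Finite $I$.* If $0\le s\le\delta\mathbf 1$ and $s\le G(s)$, then $\|s\|\le m_\delta(\epsilon)$ for every $\epsilon$. So (a) implies (iv).

Conversely, take $\delta$ from (iv), and suppose that $m_\delta(\epsilon)$ does not tend to zero. Then there are $\epsilon_n\downarrow0$ and $s^n\in[0,\delta]^I$, bounded away from zero in norm, with $s^n\le G(s^n)+\epsilon_n\mathbf 1$. A subsequence converges to a nonzero $s\in[0,\delta]^I$ with $s\le G(s)$, contradicting (iv). ∎

## Appendix C

**Proof of Corollary 8.** *Sufficiency.* Let $\hat\gamma_{ij}$ be the subadditive hull of the scalar function $\gamma_{ij}$. Using pieces supported on single channels in (6) gives
$$
G_i(s)\le\sum_j\hat\gamma_{ij}(s_j).
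$$
For $\sigma,t>0$ we have $\hat\gamma_{ij}(\sigma)\le\lceil\sigma/t\rceil\gamma_{ij}(t)$. Taking the lower limit as $t\downarrow0$ gives $\hat\gamma_{ij}(\sigma)\le\ell_{ij}\sigma$. For a strict edge with finite $\ell_{ij}$, choose $t<\sigma$ with $\gamma_{ij}(t)<\ell_{ij}t$. Then
$$
\hat\gamma_{ij}(\sigma)\le\gamma_{ij}(t)+\ell_{ij}(\sigma-t)<\ell_{ij}\sigma.
$$

Suppose that every component passes the test and that a nonzero $s\in E_+$ satisfies $s\le G(s)$. The graph of components is acyclic. So, among the components on which $s$ is nonzero, there is one, $K$, that receives no edge from the others. Then $s_K\le L_Ks_K$. In particular, $L_K\ne0$, and $L_K$ is irreducible.

Multiplying by a positive left Perron vector of $L_K$ gives $\operatorname{spr}(L_K)\ge1$. Hence $\operatorname{spr}(L_K)=1$ and $s_K=L_Ks_K$. By irreducibility, all entries of $s_K$ are positive. A strict edge $j\to i$ in $K$ now gives $s_i<(L_Ks_K)_i$, a contradiction. Thus (iv) holds.

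*Necessity.* Suppose that a component $K$ fails the test. Then there are $\delta>0$ and a finite nonnegative matrix $M=(m_{ij})_{i,j\in K}$ with $\operatorname{spr}(M)\ge1$, such that $\gamma_{ij}(t)\ge m_{ij}t$ on $[0,\delta]$. The matrix is chosen as follows.

- If an entry of $L_K$ is infinite, its edge lies on a simple cycle in $K$. Choose $0<m_{ij}<\ell_{ij}$ along this cycle with product at least one, and set the other entries to zero.
- If $L_K$ is finite and $\operatorname{spr}(L_K)>1$, take $M=L_K/\operatorname{spr}(L_K)$.
- If $\operatorname{spr}(L_K)=1$ and no edge in $K$ is strict, take $M=L_K$.

Consider the map whose $i$-th component is $\sum_{j\in K}m_{ij}\min\{s_j,\delta\}$ for $i\in K$, and zero otherwise. It is monotone and subadditive, and it lies below $\Gamma$. Hence it lies below $\hat\Gamma$.

Let $s$ be a nonnegative Perron vector of $M$, extended by zero and scaled so that $0<\|s\|\le\delta$. Then $s\le G(s)$. Since $s$ can be arbitrarily small, (iv) fails. ∎
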